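\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\eps}{\varepsilon}
\title{A phase transition in customers' patience in an $M/G/1$ queue with heavy-tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneous customers with a linear waiting cost may abandon an observable $M/G/1$ queue at any time. The service hazard rate is smooth, strictly decreasing and regularly varying. We determine, in every symmetric threshold equilibrium and as the service reward $V$ grows, the patience of a customer who finds the server busy and nobody waiting. For a power tail of index $\alpha>1$, it is asymptotic to an explicit multiple of $V$ when the load is below one, equals $V^{\max(1/\alpha,1-1/\alpha)+o(1)}$ at load one, and stays bounded above load one. In the last case, customers who join at a fixed position far enough back have patience of order $V$. For shifted Weibull service of shape $\beta<1$, overload reduces the first customer's patience to a power of $\log V$ if $\beta<1/2$, and has no first-order effect if $\beta>1/2$. For $\beta=1/2$ we find the limit as a function of the load.
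\end{abstract}

\section{Introduction}

Most models of queues with abandonments take the customers' patience as an input, which stays the same when the load changes. The strategic approach derives patience from the value of service and the cost of waiting. It can therefore ask how patience responds to these quantities and to congestion.

In the observable $M/M/1$ queue of Naor~\cite{Naor}, a customer who joins never leaves, and his decision does not involve the arrival rate. Rational abandonments from unobservable Markovian queues were obtained by Hassin and Haviv~\cite{HH95} with a reward that expires, and by Haviv and Ritov~\cite{HR} with a nonlinear cost. Mandelbaum and Shimkin~\cite{MS} obtained them from the risk of never being served. Their customers compare a hazard rate with the ratio of cost to reward, and so do ours.

When service is not exponential, the queue length carries information about the residual service time. Haviv and Kerner~\cite{HK} showed that an empty queue can be less attractive than a nonempty one, and Kerner~\cite{Kerner} computed the equilibrium joining probabilities in the observable $M/G/1$ queue. Neither model allows reneging. Cripps and Thomas~\cite{CT} allow it, in a discrete-time model whose server is either good or permanently bad. There, customers leave in herds, and an arrival must allow for the possibility that the queue is short because others have left.

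The closest work is that of Sherzer and Kerner~\cite{SK}, who introduced the game studied here: an observable $M/G/1$ queue with reneging, in which a long service is likely to last longer still. They described a strategy by two sequences of thresholds. A customer in position $n$ who saw the current service begin waits until its age is $T_n$. One who arrived during that service, and does not know its age, waits for $S_n$ time units. They computed an example with at most three customers in the system, and reported that the computation is already very hard with four.

In this study we let the reward $V$ grow, so that the number of thresholds tends to infinity. We concentrate on $S_1$, the patience of a customer who finds the server busy and nobody waiting. Our results hold in every symmetric threshold equilibrium, with or without randomization, under a regularity assumption on the decreasing hazard rate (assumption (H) below). The threshold $T_1$ does not depend on the load $\rho$. In contrast, $S_1$ behaves as follows for Pareto and shifted Weibull service times.
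\begin{center}
\begin{tabular}{l|ccc}
service tail & $\rho<1$ & $\rho=1$ & $\rho>1$\\ \hline
$t^{-\alpha}$, $\alpha>1$ & $\sim sT_1$ & $V^{\max(1/\alpha,1-1/\alpha)+o(1)}$ & order $1$\\
$e^{-bt^\beta}$, $0<\beta<\frac12$ & $\sim T_1$ & $\sim T_1$ & order $(\log V)^{1/\beta}$\\
$e^{-bt^\beta}$, $\frac12<\beta<1$ & $\sim T_1$ & $\sim T_1$ & $\sim T_1$
\end{tabular}
\end{center}
In the first row $T_1\sim\alpha V$, and $s\in(0,1)$ solves an explicit equation. In the other rows $T_1$ has order $V^{1/(1-\beta)}$. We also solve the boundary case $\beta=1/2$. The tail $e^{-\sqrt t}$ is a familiar boundary in queues without strategic behavior~\cite{AKS}, although it arises here for a different reason.

Thus, in an overloaded queue with Pareto service, a newcomer who is next in line gives up after a bounded time, however valuable the service is. To see why, think of a popular counter at which nobody is waiting. Either the queue has drained by chance, or the current transaction has taken so long that everyone has left. In overload the first explanation is exponentially unlikely, unless a mass abandonment took place shortly before. The two explanations then share one rare cause, whose probability cancels from the newcomer's belief. A stalled service lasts for a time of order $V$, and this offsets the reward.

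The difficulty is that this belief depends on all the other thresholds, which are unknown and may be random. We avoid computing them. The optimality conditions imply that abandonments early in a service must be balanced by abandonments late in a service, and few services last that long. This bounds the effect of all the thresholds together.

Section~\ref{sec:model} describes the model and its equilibria. Section~\ref{sec:results} contains the results, their proofs and two examples. Section~\ref{sec:conc} concludes.

\section{Model formulation}\label{sec:model}

\subsection{Model description}

Customers arrive at a single FCFS server according to a Poisson process with rate $\lambda$. Service times are iid copies of $X$, with mean $\bar x$, density $f$, tail $\Fb$ and hazard rate $h=f/\Fb$. We write $\Lambda=-\log\Fb$ and $\rho=\lambda\bar x$. A customer pays one unit per unit of time in the queue, and receives $V$ on entering service. Thus $V$ is the ratio of reward to waiting cost. He observes the system from his arrival onwards, and may leave at any time before his service starts. He is in \emph{position} $n$ if there are $n$ customers ahead of him, including the one in service.

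We assume the following throughout.
\begin{itemize}
\item[(H)] The function $h$ is continuously differentiable on $[0,\infty)$, with $h>0$ and $h'<0$, and the following limits exist as $t\to\infty$:
\[
\frac{-th'(t)}{h(t)}\to\gamma\in(0,1],\quad th(t)\to\alpha\in(1,\infty],\quad 2th(t)^2\to\kappa\in[0,\infty].
\]
\end{itemize}
The Pareto tail $(1+t)^{-\alpha}$ has $\gamma=1$ and $\kappa=0$. The shifted Weibull tail $\exp(b-b(1+t)^\beta)$, with $b>0$ and $0<\beta<1$, has $\gamma=1-\beta$ and $\alpha=\infty$. Its $\kappa$ is $0$, $b^2/2$ or $\infty$ according as $\beta$ is below, at or above $1/2$.

We use standard facts on regular variation~\cite{BGT}. Under (H), $h$ is regularly varying with index $-\gamma$. If $\alpha<\infty$, then $\kappa=0$, $\Fb$ is regularly varying with index $-\alpha$, and $\E[X;X>t]=O(t\Fb(t))$. If $\alpha=\infty$, then $\Lambda(t)/\log t\to\infty$.

The arrival rate and the service distribution are fixed. Limits are taken as $V\to\infty$, and estimates are asserted for all large $V$. Positive constants $c,C$ may change from line to line, but never depend on $V$ or on the equilibrium. We write $y\asymp z$ for $cz\le y\le Cz$, and $y^{\pm}=\max(\pm y,0)$.

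\subsection{Utility function}

As in~\cite{SK}, a waiting customer is of \emph{type I} if he saw the current service begin, and of \emph{type II} otherwise. Let $u_0=V$, and for $n\ge1$ define
\begin{equation}\label{eq:typeI}
\begin{gathered}
\varphi_n(x)=u_{n-1}f(x)-\Fb(x),\qquad T_n=\inf\{t\ge0:u_{n-1}h(t)\le1\},\\
u_n=\int_0^{T_n}\varphi_n(x)\,dx .
\end{gathered}
\end{equation}
The function $\varphi_n$ is positive and decreasing on $[0,T_n)$, and negative on $(T_n,\infty)$. Both $u_n$ and $T_n$ are nonincreasing in $n$.

\begin{prop}\label{prop:I}
Suppose that a service begins with a customer in position $n$, and that those ahead of him act optimally. Then his unique best response is to leave when the service age reaches $T_n$, and his expected utility is $u_n$.
\end{prop}
\begin{proof}
We use induction on $n$. In position $k\le n$ a service completion is worth $u_{k-1}$. Hence planning to stay there during the ages $(x,x+dx)$ adds $\varphi_k(x)dx$ to his expected utility. Before age $T_n$ nobody ahead leaves, and $\varphi_n>0$. At a later age $x$ he is in a position $k$ with $T_k\le x$, so the increment is negative for almost every such $x$.
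\end{proof}

\begin{remark}
Proposition 2 and Lemma 1 in the arXiv version of~\cite{SK} place $T_n$ where the utility of staying until served is zero. This omits the value of being able to leave later. For Pareto service it gives $T_1=(\alpha-1)V-1$, whereas the best response is $\alpha V-1$. We do not rely on the results of~\cite{SK}.
\end{remark}

Write $T=T_1$, $\varphi=\varphi_1$ and $\eps=V/T$, and note that $h(T)=1/V$. Let $M$ be the number of indices $n$ with $T_n>0$. The next lemma is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:est}
\begin{itemize}
\item[(a)] $\eps\to1/\alpha$ and $\log T/\log V\to1/\gamma$. The derivative of $u\mapsto\Lambda(h^{-1}(1/u))$ tends to $\kappa$, and so $\Lambda(T)/V\to\kappa$.
\item[(b)] $u_n\ge V-n\bar x$, $M$ is finite for every $V$, and $M\sim V/\bar x$.
\item[(c)] $\int_t^\infty\Fb\le C\Fb(t)/h(t)$ for all $t\ge0$.
\item[(d)] $\varphi^-(x)\ge c\eps\Fb(x)$ for $x\ge T+V$.
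\item[(e)] On $[T,\infty)$, $\varphi^-$ is bounded by a nonincreasing function $\varphi^*$ with $\varphi^*(T)\le C\eps\Fb(T)$ and $\int_T^\infty\varphi^*\le C\eps V\Fb(T)$.
\end{itemize}
\end{lem}

\subsection{Strategy profile}

We use the symmetric profiles of~\cite{SK}, and allow randomization. Type I customers act as in Proposition~\ref{prop:I}. A customer who arrives in position $n$ draws a patience $S_n$ from a distribution $\sigma_n$ on $[0,\infty]$. He leaves after that time unless he has seen a service completion, and $S_n=0$ means balking. Whenever a customer abandons, everyone behind him abandons too.

Such a profile is a \emph{threshold equilibrium} if, in steady state, no customer can gain by any other stopping rule based on his observations.

It is convenient to let the current service run forever, and to cut it afterwards at the independent time $X$. Let $Q(a)$ be the number of waiting customers at age $a$ of this unending service. Let $K=Q(0)\le M$, counted after any immediate abandonments. The values of $K$ in successive services form a finite Markov chain, in which $0$ can be reached from every state. We give $K$ its unique stationary distribution $(q_k)$, and define
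\begin{align}
g_n(a,t)&=\PP\big(Q(a)=n-1,\text{ and none of these leaves in }(a,a+t]\big),\notag\\
j_n(t)&=\lambda\int_0^\infty g_n(a,t)\varphi_n(a+t)\,da,\qquad J_n(s)=\int_0^s j_n(t)\,dt.\label{eq:J}
\end{align}

\begin{prop}\label{prop:II}
The profile is a threshold equilibrium if and only if each $\sigma_n$ is concentrated on the maximizers of $J_n$.
\end{prop}
\begin{proof}
We use induction on the position. Consider an arrival in position $n$, and suppose that those ahead act optimally. If the customer in position $k<n$ initiates an abandonment and our customer stays, he takes over position $k$. The leaver had all of our customer's information and could gain nothing by staying, so following him is optimal. This is the herding argument of~\cite{CT,SK}.

Until a completion or an abandonment ahead, our customer sees only events behind him. These are independent of $X$ and of the customers ahead, so they can serve only to randomize. It remains to choose a patience $s$.

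In one service, the expected number of customers who arrive in position $n$ at an age in $da$, and see neither a completion nor an abandonment ahead for $t$ time units, is $\lambda g_n(a,t)\Fb(a+t)\,da$. Each of them then gains at rate $u_{n-1}h(a+t)-1$. Hence the expected utility of $s$ is a positive multiple of $J_n(s)$. If arrivals never find position $n$, then $J_n\equiv0$ and there is no condition.
\end{proof}

We have $j_n\le0$ on $[T_n,\infty)$. If some $s>T_n$ maximizes $J_n$, then $g_n(\cdot,t)=0$ almost everywhere for $t>T_n$, and replacing $s$ by $T_n$ does not change the process. We therefore assume $S_n\le T_n$. In particular, $Q(a)\le M$ for all $a$.

A standard fixed point argument, included in Appendix~\ref{app}, shows that a threshold equilibrium exists under (H). From now on we fix an arbitrary one for each $V$.

\section{Results}\label{sec:results}

\subsection{Customers' best responses}

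A \emph{quit} is the departure of a type II customer whose own patience has run out. Balking is a quit, while following someone else is not. We write $\sum^{(n)}$ for a sum over the quits from position $n$ during the unending service. In such a sum, $x$ is the service age at the quit and $s$ is the quitter's patience.

\begin{lem}\label{lem:quit}
For every $n$ and every bounded measurable $w\ge0$,
\[
\E\sum\nolimits^{(n)}w(s)\varphi_n(x)\le0 .
\]
Moreover, $\E\sum^{(n)}\varphi_n^-(x)\le CV\Fb(T_n)$.
\end{lem}
\begin{proof}
Since arrivals are Poisson, for every integrable $\psi$,
\begin{equation}\label{eq:campbell}
\E\sum\nolimits^{(n)}w(s)\psi(x)=\lambda\int\sigma_n(ds)\,w(s)\int_0^\infty g_n(a,s)\psi(a+s)\,da .
\end{equation}
For $\psi=\varphi_n$ this is $\int wj_n\,d\sigma_n$. The function $j_n$ is right-continuous, so it is nonpositive at every maximizer of $J_n$. For the second claim, take $w=1$ and $\psi=\varphi_n^-$, and use $g_n\le1$ and Lemma~\ref{lem:est}(c).
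\end{proof}

We next show that the first position depends on the rest of the queue only through $q_0$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process with rate $\lambda$.

\begin{lem}\label{lem:head}
If $V>\bar x$, then $S_1$ is a constant $S\in(0,T)$. With $Z_k=kS+\Gamma_k$,
\begin{equation}\label{eq:head}
q_0\sum_{k\ge1}\E\varphi(Z_k)=(1-q_0)\sum_{k\ge1}\E\varphi^-(T+Z_k).
\end{equation}
\end{lem}
\begin{proof}
Let $H(t)=\int_0^\infty\PP(Q(a)=0)\Fb(a+t)\,da$, so that $j_1=\lambda H\cdot(-VH'/H-1)$. Since $\Fb$ is strictly log-convex, so is $H$, by H\"older's inequality. Hence $-H'/H$ is strictly decreasing, and $J_1$ has a unique maximizer $S$. It is smaller than $T$ because $j_1(T)<0$. If $S=0$, nobody ever waits, and $j_1(0)=\lambda(V-\bar x)>0$, a contradiction. Thus $j_1(S)=0$.

Each abandonment from position 1 empties the queue. So the quits from position 1 occur at the ages $Z_k$ if $K=0$, and at the ages $T+Z_k$ if $K\ge1$. Now apply~\eqref{eq:campbell}.
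\end{proof}

\begin{lem}\label{lem:UL}
If $S\ge1$, then
\begin{equation}\label{eq:U}
(1-q_0)\,\eps\Fb(T+S)\le Cq_0Sf(S).
\end{equation}
If $\delta\in(0,1)$ is fixed and $S\le(1-\delta)T$, then
\begin{align}
q_0\Fb(S)&\le C_\delta\,\eps\Fb(T),\label{eq:L1}\\
q_0f(S)&\le C_\delta\big(q_0\Fb(T)+\Fb(T+S)\big).\label{eq:L2}
\end{align}
\end{lem}
\begin{proof}
Note that $f$ is decreasing and that $(1+t)h(t)\ge c$ for all $t$.

Let $S\ge1$. The sum on the left of~\eqref{eq:head} is at most
\[
V\sum_{k\ge1} f(kS)\le V\big(f(S)+\Fb(S)/S\big)\le CVf(S).
\]
So~\eqref{eq:U} follows if the sum on the right is at least $c\eps(V/S)\Fb(T+S)$. If $S\le V$, there are at least $V/(2S)$ integers $k$ in $[V/S,2V/S]$. For each of them, Markov's inequality gives $V\le Z_k\le4(1+1/\lambda)V$ with probability at least $1/2$. On this event $\varphi^-(T+Z_k)\ge c\eps\Fb(T)$, by Lemma~\ref{lem:est}(d) and because $h\le1/V$ beyond $T$. If $S>V$, the first term suffices, since $\varphi^-(T+Z_1)\ge c\eps\Fb(T+S)$ when $\Gamma_1\le1$.

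Now let $S\le(1-\delta)T$. We have $\varphi(x)=Vf(x)(1-h(T)/h(x))$, and $f(S+1)\ge cf(S)$. By regular variation of $h$, it follows that $\varphi(Z_1)\ge c_\delta Vf(S)$ when $\Gamma_1\le1$. Hence~\eqref{eq:head} gives
\begin{equation}\label{eq:mid}
c_\delta q_0Vf(S)\le q_0\sum_k\E\varphi^-(Z_k)+(1-q_0)\sum_k\E\varphi^-(T+Z_k).
\end{equation}
The quits are at least $S$ apart, and each occurs $S$ time units after an arrival. So the expected number of them in any interval of length $1+S$ is at most $C$. By Lemma~\ref{lem:est}(e), each sum in~\eqref{eq:mid} is at most
\[
C\eps\Fb(T)\Big(1+\frac V{1+S}\Big).
\]
Since $Vh(S)\ge\max\{1,cV/(1+S)\}$, this proves~\eqref{eq:L1}. The two sums are also bounded by $\lambda\int_T^\infty\Fb$ and $\lambda\int_{T+S}^\infty\Fb$, respectively. Lemma~\ref{lem:est}(c) and $h(2T)\ge c/V$ now give~\eqref{eq:L2}.
\end{proof}

\subsection{The Markov chain at service starts}

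It remains to estimate $q_0$. Let $A$ be the number of arrivals during the service, including those who balk. It is independent of $K$. Put $\xi=A-1$ and $a_0=\PP(A=0)=\E e^{-\lambda X}$. The next state of the chain is $K'=(Q(X)-1)^+$. It has the same distribution as $K$, and
\[
K'\le Y:=(K+\xi)^+ .
\]
Let $m_2(V)=\E[\min(X,V)^2]$. For $\rho>1$, let $\eta_*$ be the unique root in $(0,1)$ of $\eta=\E e^{-\lambda(1-\eta)X}$, and put
\[
\theta=\frac{\log(1/\eta_*)}{\bar x}.
\]
Then $\E\eta^\xi>1$ for $0<\eta<\eta_*$, and $\E\eta^\xi<1$ for $\eta_*<\eta<1$.

\subsubsection{Lower bounds}

\begin{lem}\label{lem:lower}
\begin{itemize}
\item[(a)] $a_0q_0\ge1-\rho$.
\item[(b)] If $\rho=1$, then $q_0\ge c\,m_2(V)/V$.
\item[(c)] If $\rho>1$, then $q_0\ge e^{-(\theta+o(1))V}$.
\item[(d)] From every state $k\ge1$, the chain moves to $0$ with probability at least $\Fb(T)/(1+\lambda S)$.
\end{itemize}
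\end{lem}
\begin{proof}
Part (a) follows from $\E K\le\E Y=\E K+\rho-1+a_0q_0$.

For $\eta\in(0,1)$ we have $\E\eta^K\ge\E\eta^Y=\E\eta^K\,\E\eta^\xi-a_0q_0(\eta^{-1}-1)$. Since $K\le M$, whenever $\E\eta^\xi\ge1$ we get
\[
a_0q_0(\eta^{-1}-1)\ge\eta^M(\E\eta^\xi-1).
\]
Taking $\eta<\eta_*$ arbitrarily close to $\eta_*$ proves (c). For (b), take $\eta=e^{-1/V}$, so that $\eta^M\ge c$. As $\E\xi=0$,
\[
\E\eta^\xi-1=\E\big[e^{-\xi/V}-1+\xi/V\big]\ge cV^{-2}\E[\min(|\xi|,V)^2]\ge cV^{-2}m_2(V).
\]
The last step holds because $\PP(\xi\ge\lambda x/2\mid X=x)\ge1/2$ for large $x$.

For (d), the queue is empty at age $T$. Let $v(y)$ be the expected time for which it is empty during $[T,T+y]$. The expected number of entries to position 1 in this interval is $\lambda v(y)$, and each entrant stays for $S$ time units. Hence $y\le(1+\lambda S)v(y)$. Since $f$ is decreasing, the probability that $X>T$ and $Q(X)=0$ is
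\[
\int_0^\infty f(T+y)\,dv(y)\ge\frac{\Fb(T)}{1+\lambda S}.\qedhere
\]
\end{proof}

\subsubsection{Upper bounds}

An upper bound on $q_0$ must exclude equilibria in which impatient customers keep the queue short. This is the role of Lemma~\ref{lem:quit}. For $\rho\le1$ we weight each quit by the number of customers it removes.

\begin{lem}\label{lem:crit}
If $\alpha<\infty$ and $\rho\le1$, then $a_0q_0\le1-\rho+Cm_2(V)/V$.
\end{lem}
\begin{proof}
Let $N=\lfloor V/(2\bar x)\rfloor$ and $\tau=h^{-1}(4/V)\asymp V$. For $n\le N$ we have $u_{n-1}\ge V/2$. Hence $T_n>\tau$, $\varphi_n\ge\Fb$ on $[0,\tau]$, and
\begin{equation}\label{eq:split}
\Fb(x)\le\varphi_n(x)+2\Fb(x)1_{\{x>\tau\}}\qquad(x\ge0).
\end{equation}

For a quit, let $G$ count the quitter and everyone who leaves with him. The queue behind the quitter is formed by later arrivals and their patience draws. So, given his position $n$ and patience $s$, $G$ is independent of his arrival age and of the customers ahead. Its mean is some $w_n(s)\le1+\lambda T_n$. Lemma~\ref{lem:quit} with $w=w_n$ gives $\E\sum^{(n)}G\varphi_n(x)\le0$.

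Let $D$ be the number of customers removed before age $X$ by quits from positions $1,\dots,N$. Multiplying~\eqref{eq:split} by $G$ and summing,
\begin{equation}\label{eq:lost}
\begin{split}
\E D=\sum_{n\le N}\E\sum\nolimits^{(n)}G\Fb(x)&\le2\sum_{n\le N}\E\sum\nolimits^{(n)}G1_{\{\tau<x<X\}}\\
&\le2\E[A;X>\tau]\le CV\Fb(V).
\end{split}
\end{equation}
Here we used that the departing groups are disjoint, and consist of customers who arrived during the service.

Let $A(a)$ count the arrivals up to age $a$. The difference $\min(K+A(a),N)-\min(Q(a),N)$ starts at zero. Before age $T_N$ it increases only at quits from positions $1,\dots,N$, and then by at most $G$. With $B=N-1$ it follows that
\begin{equation}\label{eq:defect}
\E[\min(Y,B)-\min(K',B)]\le\E D+N\Fb(T_N)\le CV\Fb(V).
\end{equation}

Define $\psi(y)=y-y^2/(2B)$ for $-1\le y\le B$, and $\psi(y)=B/2$ for $y>B$. On $[0,\infty)$ we have $0\le\psi'\le1$, and $\psi(0)-\psi(-1)\ge1$. By stationarity and~\eqref{eq:defect},
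\[
0=\E\psi(K')-\E\psi(K)\ge a_0q_0+\E[\psi(K+\xi)-\psi(K)]-CV\Fb(V).
\]
Taylor's formula gives $\psi(K+\xi)-\psi(K)\ge\psi'(K)\xi-\min(\xi^2/B,2|\xi|)$. Moreover $\E[\psi'(K)\xi]=(\rho-1)\E\psi'(K)\ge\rho-1$. Conditioning on $X$,
\[
\E\min(\xi^2/B,2|\xi|)\le C\big(m_2(V)/V+\E[X;X>V]\big).
\]
The lemma follows, since $\E[X;X>V]\le CV\Fb(V)$ and $V^2\Fb(V)\le m_2(V)$.
\end{proof}

In overload, the arrivals during services of bounded length already push the queue upwards. Thus only early quits need to be controlled.

\begin{lem}\label{lem:over}
Let $\rho>1$.
\begin{itemize}
\item[(a)] If $\theta>\kappa$, then $q_0\le C\Fb(T)$.
\item[(b)] If $\theta\le\kappa<\infty$, then $q_0=e^{-(\theta+o(1))V}$.
\item[(c)] If $\alpha<\infty$, then $q_m\le C\Fb(T)$ for all $m\le V/(4\bar x)$.
\end{itemize}
\end{lem}
\begin{proof}
Fix $\delta\in(0,1)$ and $\theta'\in(0,\theta)$. Put $\eta=e^{-\theta'\bar x}$ and $N=\lfloor(1-\delta)V/\bar x\rfloor$. Choose a constant $L$ so large that $A'=A1_{\{X\le L\}}$ satisfies $r:=\E\eta^{A'-1}<1$.

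Let $b_n$ be the expected number of quits from position $n$ at ages up to $L$. For $n\le N$ we have $u_{n-1}\ge\delta V$, and so $\varphi_n\ge cV$ on $[0,L]$. Lemma~\ref{lem:quit} with $w=1$ yields
\begin{equation}\label{eq:bn}
cVb_n\le\E\sum\nolimits^{(n)}\varphi_n^-(x)\le CV\Fb(T_n).
\end{equation}
Let $\nu$ be the least $n\le N$ for which either $X\ge T_n$, or a quit from position $n$ occurs by age $L$. Set $\nu=N+1$ if there is no such $n$. Then $\PP(\nu=n)\le C\Fb(T_n)$ for $n\le N$. Furthermore,
\[
Q(X)\ge\min(K+A',\nu-1).
\]
Indeed, if $X\le L$, nobody abandons a position below $\nu$ during the service. If $X>L$, the type I customers in those positions all stay.

Let $\psi(k)=\eta^{(k-m)^+}$. Then $\psi(K')\le\psi(K+A'-1)+\psi(\nu-2)$. The drift $\E\psi(k+A'-1)-\psi(k)$ is nonpositive for $k<m$, and at most $(r-1)\eta^{k-m}$ for $k\ge m$. By stationarity,
\begin{equation}\label{eq:qm}
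(1-r)q_m\le\E\eta^{(\nu-2-m)^+}.
\end{equation}
If $\kappa<\infty$, Lemma~\ref{lem:est}(a,b) gives $\Lambda(T)-\Lambda(T_n)\le(\kappa+o(1))n\bar x$, uniformly in $n\le N$. So~\eqref{eq:qm} with $m=0$ implies
\[
q_0\le C\Fb(T)\sum_{n\le N}e^{(\kappa-\theta'+o(1))n\bar x}+Ce^{-(1-\delta)\theta'V},
\]
where $\Fb(T)=e^{-(\kappa+o(1))V}$.

For (a), choose $\delta$ and $\theta'$ with $(1-\delta)\theta'>\kappa$. The sum is then bounded and the last term is $o(\Fb(T))$. For (b), the right side is at most $e^{-((1-\delta)\theta'+o(1))V}$. Let $\delta\downarrow0$ and $\theta'\uparrow\theta$, and use Lemma~\ref{lem:lower}(c).

For (c), take $\delta=1/2$ and sum the first inequality in~\eqref{eq:bn} over $n\le N$. Since $\varphi_n^-(x)\le\Fb(x)1_{\{x>T_N\}}$ and each arrival quits at most once,
\[
cV\sum_{n\le N}b_n\le\E[A;X>T_N]\le CV\Fb(T).
\]
Hence $\PP(\nu\le N)\le\Fb(T_N)+\sum_{n\le N} b_n\le C\Fb(T)$. The event $\nu=N+1$ contributes at most $Ce^{-cV}=o(\Fb(T))$ to~\eqref{eq:qm}.
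\end{proof}

\subsection{The patience of the first waiting customer}

The equilibrium was chosen arbitrarily for each $V$. Therefore the following statements hold uniformly over all threshold equilibria.

\begin{thm}\label{thm:power}
Assume (H) with $\alpha<\infty$, and let $V\to\infty$. Then $T_1\sim\alpha V$, and in every threshold equilibrium the following holds.
\begin{itemize}
\item[(i)] If $\rho<1$, then $S_1/T_1$ tends to the unique positive root $s$ of
\begin{equation}\label{eq:zeta}
p\big(\zeta(\alpha+1)-s\zeta(\alpha)\big)=(1-p)\,s\sum_{k\ge1}\frac{k}{(k+1/s)^{\alpha+1}},
\end{equation}
where $p=(1-\rho)/\E e^{-\lambda X}$ and $\zeta$ is the Riemann zeta function.
\item[(ii)] If $\rho=1$, then $\Fb(S_1)\asymp V\Fb(V)/m_2(V)$. In particular,
\[
S_1=V^{\max(1/\alpha,\,1-1/\alpha)+o(1)}.
\]
\item[(iii)] If $\rho>1$, then $c\le S_1\le C$.
\end{itemize}
\end{thm}
\begin{proof}
Lemma~\ref{lem:est}(a) gives $T\sim\alpha V$. Thus $\eps\asymp1$ and $\Fb(T+S)\asymp\Fb(T)\asymp\Fb(V)$. Also $Sf(S)\asymp\Fb(S)$ when $S\ge1$, and $m_2(V)/V\to0$.

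(i) Lemmas~\ref{lem:lower}(a) and~\ref{lem:crit} give $q_0\to p$, and $0<p<1$. By~\eqref{eq:L1}, either $S>T/2$ or $\Fb(S)\le C\Fb(T)$. Hence $S\ge cT$. Take a subsequence along which $S/T\to s\in(0,1]$. Then $Z_k/T\to ks$ almost surely, and
\[
\varphi(yT)/\Fb(T)\to y^{-\alpha-1}-y^{-\alpha}
\]
locally uniformly in $y>0$. By Potter's bounds, the $k$th terms in~\eqref{eq:head} are at most $C\Fb(kS)\le Ck^{-(1+\alpha)/2}\Fb(T)$ in absolute value. Dominated convergence gives
\[
p\sum_{k\ge1}\big((ks)^{-\alpha-1}-(ks)^{-\alpha}\big)=(1-p)\sum_{k\ge1}\frac{ks}{(1+ks)^{\alpha+1}}.
\]
Multiplying by $s^{\alpha+1}$ yields~\eqref{eq:zeta}. Its left side is strictly decreasing in $s$ and its right side is increasing, so the limit is unique.

(ii) Lemmas~\ref{lem:lower}(b) and~\ref{lem:crit} give $q_0\asymp m_2(V)/V\ge V\Fb(V)$. By~\eqref{eq:L1}, either $S>T/2$ or $\Fb(S)\le C/V$, so $S\to\infty$. Now~\eqref{eq:U} gives $\Fb(V)\le Cq_0\Fb(S)$. Since $q_0\to0$, this forces $S/T\to0$. Thus~\eqref{eq:L1} applies, and $q_0\Fb(S)\asymp\Fb(V)$. Finally, $m_2(V)=V^{(2-\alpha)^++o(1)}$ by Karamata's theorem. Hence $\Fb(S)=V^{-\max(1,\alpha-1)+o(1)}$, which gives the exponent.

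(iii) Here $\theta>0=\kappa$, so $q_0\le C\Fb(T)$ by Lemma~\ref{lem:over}(a). Since $h$ is decreasing and $h(T)=1/V$,
\[
\log\frac{\Fb(T+S)}{\Fb(T)\Fb(S)}=\int_0^S\big(h(t)-h(T+t)\big)dt\ge\Lambda(\min(S,V))-1 .
\]
For $S\ge1$, inequality~\eqref{eq:U} therefore implies
\begin{equation}\label{eq:collapse}
e^{\Lambda(\min(S,V))}\le C\,Sh(S)/\eps .
\end{equation}
The right side is bounded, and hence so is $S$.

The chain can leave state $0$ only if a customer arrives during the last $S$ time units of the service. This has probability at most $\lambda S$. Balancing the flows at state $0$ and using Lemma~\ref{lem:lower}(d),
\[
q_0\lambda S\ge(1-q_0)\frac{\Fb(T)}{1+\lambda S}.
\]
As $q_0\le C\Fb(T)$, we get $S\ge c$.
\end{proof}

For lighter tails, the queue may be more likely to drain by chance than to be abandoned. The exponential rates of these two events are $\theta$ and $\kappa$, and their order decides the outcome.

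\begin{thm}\label{thm:light}
Assume (H) with $\alpha=\infty$, and let $V\to\infty$. In every threshold equilibrium the following holds.
\begin{itemize}
\item[(i)] If $\rho<1$, or if $\rho=1$ and $\gamma<1$, then $S_1/T_1\to1$.
\item[(ii)] If $\rho>1$ and $\theta>\kappa$, then $\Lambda(S_1)\sim\log(T_1/V)$. In particular, $S_1=V^{o(1)}$.
\item[(iii)] If $\rho>1$ and $\theta\le\kappa\le\infty$, then
\[
\frac{S_1}{T_1}\to\min\Big\{1,\ \frac14\Big(\frac\kappa\theta-\frac\theta\kappa\Big)^2\Big\}.
\]
\end{itemize}
\end{thm}
\begin{proof}
Now $\eps\to0$. If $S\le(1-\delta)T$ along a subsequence, then $\Lambda(T)-\Lambda(S)\ge\delta/\eps$, and~\eqref{eq:L1} gives
\begin{equation}\label{eq:small}
q_0\le C_\delta e^{-\delta/\eps}.
\end{equation}

(i) For $\rho<1$, \eqref{eq:small} contradicts Lemma~\ref{lem:lower}(a). For $\rho=1$ and $\gamma<1$ it contradicts $q_0\ge c/V$, because $1/\eps=V^{1/\gamma-1+o(1)}$.

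(ii) The derivation of~\eqref{eq:collapse} used only $q_0\le C\Fb(T)$, which holds by Lemma~\ref{lem:over}(a). The right side of~\eqref{eq:collapse} is at most a power of $V$, whereas $\Lambda(V)/\log V\to\infty$. Hence $S<V=o(T)$, and
\[
\Lambda(S)\le\log(1/\eps)+\log(1+S)+C.
\]
This bound is trivial if $S<1$. On the other hand, Lemma~\ref{lem:lower}(d) gives $q_0\ge c\Fb(T)/(1+S)$. Then~\eqref{eq:L1} gives
\[
\Lambda(S)\ge\log(1/\eps)-\log(1+S)-C.
\]
So $S\to\infty$. Thus $\log(1+S)=o(\Lambda(S))$, and $\Lambda(S)\sim\log(1/\eps)$. Since $\log(1/\eps)=O(\log V)$, we also have $\log S=o(\log V)$.

(iii) If $\kappa=\infty$, then $1/(\eps V)=Th(T)^2\to\infty$. So~\eqref{eq:small} contradicts Lemma~\ref{lem:lower}(c), and $S/T\to1$.

Let $\kappa<\infty$, so that $\Lambda(t)\sim\sqrt{2\kappa t}$. Take a subsequence along which $S/T\to s\in[0,1]$. Using Lemma~\ref{lem:over}(b),
\[
\frac{\Lambda(S)}V\to\kappa\sqrt s,\qquad\frac{\Lambda(T+S)}V\to\kappa\sqrt{1+s},\qquad\frac{\log q_0}V\to-\theta .
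\]
The logarithms of $\eps$, $h(S)$ and $1+S$ are $O(\log V)$. Put $d(s)=\sqrt{1+s}-\sqrt s$. If $s>0$, then~\eqref{eq:U} gives $d(s)\ge\theta/\kappa$. If $s<1$, then $\Fb(T)=o(f(S))$, and~\eqref{eq:L2} gives $d(s)\le\theta/\kappa$. The function $d$ decreases strictly from $d(0)=1$, and takes the value $\theta/\kappa$ at $\frac14(\kappa/\theta-\theta/\kappa)^2$. The two conditions therefore determine $s$ as stated.
\end{proof}

\subsection{Relations between the thresholds}

One might expect customers further back to be even less patient than the first. For power tails in overload the opposite is true. A long queue rarely forms during a stalled service, so finding one is good news.

\begin{thm}\label{thm:back}
Assume (H) with $\alpha<\infty$, and let $\rho>1$. There is an $n_0$ such that, for each fixed $n\ge n_0$ and $\delta\in(0,1)$, the following holds for all large $V$. In every threshold equilibrium, arrivals find position $n$ with positive probability, and $S_n\ge(1-\delta)T_1$ almost surely.
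\end{thm}
\begin{proof}
Constants without subscripts do not depend on $n$ or $\delta$, although the required size of $V$ may.

We first bound $q_{n-1}$ from below. By Lemma~\ref{lem:over}(c), $\PP(K>2n)\to1$. Since $S\le C$, Lemma~\ref{lem:lower}(d) shows that the stationary flow from $\{K>2n\}$ to $\{K\le2n\}$ is at least $c\Fb(T)$. The opposite flow is equal to it, so
\[
\sum_{k\le2n}q_k\PP(A>2n-k)\ge c\Fb(T).
\]
The terms with $k<n$ add up to at most $Cn\PP(A>n)\Fb(T)$. For large $n$ this is less than half of the right side, because $\E A<\infty$. As $\sum_{i\ge0}\PP(A>i)=\rho$, some $k\in[n,2n]$ has $q_k\ge c\Fb(T)$. Also $q_{i-1}\ge q_i\PP(A=0,X<T_i)\ge a_0q_i/2$ for $1\le i\le2n$. Hence
\begin{equation}\label{eq:qn}
q_{n-1}\ge c\,(a_0/2)^n\Fb(T).
\end{equation}

It now suffices to show that $j_n(t)>0$ for $0\le t\le(1-\delta)T$. The derivative of $u\mapsto h^{-1}(1/u)$ tends to $\alpha$, so $T-T_n\le Cn$. For $a\le1$ we therefore have $g_n(a,t)\ge q_{n-1}e^{-\lambda}$. By~\eqref{eq:qn}, the positive part of the integrand in~\eqref{eq:J} contributes at least
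\begin{equation}\label{eq:gain}
c_\delta(a_0/2)^n\Fb(T)\,Vf(t).
\end{equation}
For $t<S$ it contributes at least $c(a_0/2)^nV\Fb(T)$, since $S$ is bounded. We split the negative part according to the type of the customer in position 1 at age $a$.

If he is of type II, then $t<S$, and all $n-1$ waiting customers arrived during the last $S$ time units. This case contributes at most
\[
\lambda\frac{(\lambda S)^{n-1}}{(n-1)!}\int_{T_n}^\infty\Fb\le\frac{C^n}{(n-1)!}V\Fb(T).
\]
This is less than half of the positive part when $n\ge n_0$, for some $n_0$ that does not depend on $\delta$.

If he is of type I, only the ages $a+t\in[T_n,T]$ matter. There
\[
\varphi_n^-\le\Fb(T_n)(1-u_{n-1}/V)\le Cn\Fb(T)/V.
\]
So this case contributes at most $Cn^2\Fb(T)/V$. For $t\le T-T_n\le Cn$, that is negligible compared with~\eqref{eq:gain}. For larger $t$ we have $a<T_n$, so $Q(a)=n-1$ forces $K<n$. This event has probability at most $Cn\Fb(T)$, by Lemma~\ref{lem:over}(c). The contribution is then at most $Cn^3\Fb(T)^2/V$. It is again negligible, uniformly in $t$, because $Vf(t)\ge Vf(T)=\Fb(T)$.
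\end{proof}

\begin{remark}
The arXiv version of~\cite{SK} argues that $S_n$ decreases in $n$ (Lemma 7), and that $S_1$ can be computed without the later thresholds. Theorems~\ref{thm:power}(iii) and~\ref{thm:back} show that the first statement fails in every threshold equilibrium when service is Pareto, $\rho>1$ and $V$ is large. As for the second, the later thresholds enter~\eqref{eq:head} through $q_0$. This dependence is what produces the phase transition.
\end{remark}

\subsection{Examples}

Let $\Fb(t)=(1+t)^{-2}$, so that $\rho=\lambda$ and $T_1=2V-1$. For $\lambda<1$ we have $S_1\sim2sV$, with $s$ given by~\eqref{eq:zeta}. The root $s$ tends to $\zeta(3)/\zeta(2)\approx0.731$ as $\lambda\downarrow0$, and to zero as $\lambda\uparrow1$. For $\lambda=1$ we have $m_2(V)\sim2\log V$, and so $S_1\asymp\sqrt{V\log V}$. For every $\lambda>1$, $S_1$ is bounded.

Next let $\Fb(t)=\exp(1-(1+t)^\beta)$. If $\beta=1/3$, then $S_1\sim(V/3)^{3/2}$ for $\rho\le1$, while $S_1\sim(\log V)^3/8$ for every $\rho>1$. If $\beta=1/2$, then $\kappa=1/2$ and there are two critical loads, both above one. The limit of $S_1/T_1$ equals one until $\theta=(\sqrt2-1)/2$. It then falls continuously, and is zero from $\theta=1/2$ onwards.

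\section{Conclusions}\label{sec:conc}

With heavy-tailed service times, rational patience can depend on the load much more strongly than on the reward. Under (H), the patience of a newcomer at the head of the line changes its order of magnitude at $\rho=1$ whenever $\kappa=0$. This condition means, roughly, that the service tail is heavier than $e^{-\sqrt t}$. The effect comes entirely from not knowing the service age, since a customer who knows it uses the threshold $T_1$ at every load.

Three restrictions should be kept in mind.
\begin{enumerate}
\item The theorems concern homogeneous customers and symmetric threshold profiles. Deviations are unrestricted, but we do not show that every equilibrium has this form, or that the equilibrium is unique for a given $V$.
\item Theorem~\ref{thm:power}(ii) and (iii) give orders of magnitude and not limiting constants. We do not treat loads that approach one as $V$ grows.
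\item Under (H), the only case not covered is $\rho=1$ with $\gamma=1$ and $\alpha=\infty$. It includes tails of lognormal type at critical load.
\end{enumerate}

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
(a) We have $\eps=1/(Th(T))$, and $h^{-1}(1/u)$ is regularly varying with index $1/\gamma$. With $t=h^{-1}(1/u)$,
\[
\frac{d\Lambda(t)}{du}=\frac{h(t)^3}{-h'(t)}\sim\frac{th(t)^2}{\gamma}\to\frac\kappa{2\gamma}.
\]
This limit equals $\kappa$, because $0<\kappa<\infty$ forces $\gamma=1/2$.

(b) First, $u_n\ge\int_0^\infty\varphi_n=u_{n-1}-\bar x$. If $T_n>0$, then $u_{n-1}>1/h(0)$. Using $\Fb\ge f/h(0)$, we get
\[
u_{n-1}-u_n=u_{n-1}\Fb(T_n)+\int_0^{T_n}\Fb\ge\frac1{h(0)}.
\]
Thus each of the first $M$ decrements lies between $1/h(0)$ and $\bar x$, and the decrement tends to $\bar x$ as $u_{n-1}\to\infty$. Since $0\le u_M\le1/h(0)$, the claims follow.

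(c) We have $(1/h)'\to\gamma/\alpha<1$. Hence $-(\Fb/h)'=\Fb\,(1-(1/h)')\ge c\Fb$ for large arguments. Integration proves the claim for large $t$, and continuity extends it to all $t$.

(d) For $x\ge T$, $\varphi^-(x)=\Fb(x)(1-h(x)/h(T))$. On $[T,2T]$ we have $-h'/h\asymp1/T$, so the second factor is $\asymp(x-T)/T$ there. This factor is increasing, and $V<T$.

(e) On $[T,2T]$ we have $h\ge c/V$. Therefore
\[
\varphi^-(x)\le C\frac{x-T}{T}\Fb(T)e^{-c(x-T)/V}\le C\eps\Fb(T)e^{-c(x-T)/(2V)}.
\]
Let $\varphi^*(x)$ be the last expression plus $\Fb(\max(x,2T))$. We have $\Fb(2T)\le e^{-c/\eps}\Fb(T)\le C\eps^2\Fb(T)$. By (c), the added term has integral at most $CT\Fb(2T)\le C\eps V\Fb(T)$.
\end{proof}

\begin{proof}[Existence of a threshold equilibrium]
Let customers balk at positions beyond $M$. For $n\le M$, let $\sigma_n$ range over the probability measures on $[0,T_n]$. These profiles form a convex set that is compact in the weak topology.

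Given a convergent sequence of profiles, give each arrival one patience draw per position, coupled so that all draws converge almost surely. In the limit, almost surely, the arrival and quitting epochs of different customers are distinct, and they avoid the $T_k$, the time $X$, and any two fixed ages. A customer whose patience tends to zero eventually leaves before the next event, and affects nobody. So, for each value of $K$, both $Q(X)$ and the indicator defining $g_n(a,t)$ converge almost surely.

Hence the transition matrix is continuous in the profile, and so is its unique stationary distribution. By dominated convergence, $J_n$ converges uniformly on $[0,T_n]$. The best-response correspondence thus has a closed graph and nonempty convex values, and it has a fixed point by Glicksberg's theorem~\cite{Gl}. Since $j_n\le0$ beyond $T_n$, a maximizer on $[0,T_n]$ is a global maximizer. By Proposition~\ref{prop:II}, the fixed point is a threshold equilibrium.
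\end{proof}

\end{document}
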